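\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=red,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mPi}{\mathbf{\Pi}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
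\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Randomized Kaczmarz with Shared Rows:\\ One Averaging Step Removes the Smallest\\ Singular Values from the Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence rate of the randomized Kaczmarz (RK) method is set by the smallest singular value of the matrix. Averaging independent updates over $q$ threads keeps this dependence and requires communication at every iteration. We study a different use of the threads. They start from randomly perturbed points, project onto the \emph{same} random sequence of equations, and communicate once, to form the affine combination with the smallest residual. For every matrix with $n$ linearly independent columns and every $3\le q\le n+2$, we prove the RK rate with the smallest squared singular value replaced by the mean of the $q-2$ smallest. The price is a prefactor $n$ in the bound on the squared residual. The convergence horizon for inconsistent systems does not increase, and no spectral gap or spectral information is needed. The gain in rate depends on the spectrum. It is a constant when many singular values are comparable to the smallest, typically at least of order $q^2$ for square Gaussian matrices, and unbounded for matrices with a few tiny singular values. A lower bound shows that, for every matrix and $q\le n/2$, our iteration count for this method is sharp up to a logarithmic factor and a constant factor in $q$. The argument applies to general linear iterations with independent random steps, and we carry it out for accelerated and variance-reduced RK.
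\end{abstract}

\section{Introduction}
Row-action methods read one equation at a time, which suits linear systems that are too large to factor. We consider the system
\begin{equation}\label{eq:system}
\mA x=b,\qquad \mA\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
where $\mA$ has full column rank throughout. We write $x^\star$ for the least-squares solution and $r^\star\eqdef b-\mA x^\star$ for its residual. The system is \emph{consistent} if $r^\star=0$.

Since the small singular values are our subject, we list the singular values of $\mA$ in \emph{increasing} order, $0<\sigma_1\le\dots\le\sigma_n$. The right singular vectors are $v_1,\dots,v_n$, and $\kappa\eqdef\sigma_n/\sigma_1$. We also set
\[
\mH\eqdef\frac{\mA^\top\mA}{\norm{\mA}_F^2},\qquad
s_j\eqdef\frac{\sigma_j^2}{\norm{\mA}_F^2},\qquad
\bar s_d\eqdef\frac{s_1+\dots+s_d}{d}.
\]
Norms without a subscript are Euclidean or spectral, and $\norm{u}_{\mB}^2\eqdef u^\top\mB u$.

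\subsection{Randomized Kaczmarz and Averaging}
Let $\mA_i$ be row $i$ of $\mA$. The randomized Kaczmarz (RK) method \cite{SV} draws independent indices $i_0,i_1,\dots$ with probabilities $p_i=\norm{\mA_i}^2/\norm{\mA}_F^2$ and updates
\begin{equation}\label{eq:rk}
x^{k+1}=x^k-\frac{\mA_{i_k}x^k-b_{i_k}}{\norm{\mA_{i_k}}^2}\,\mA_{i_k}^\top .
\end{equation}
Its error $e^k\eqdef x^k-x^\star$ satisfies \cite{SV,Needell,ZF}
\begin{equation}\label{eq:classical}
\E\norm{e^K}^2\le(1-s_1)^K\norm{e^0}^2+\frac{\norm{r^\star}^2}{\sigma_1^2}.
\end{equation}
The last term is the \emph{convergence horizon}. The dependence on $s_1$ is not an artifact of the proof. Since $\E e^K=(\mI-\mH)^Ke^0$, an initial error parallel to $v_1$ gives
\begin{equation}\label{eq:meanlower}
\E\norm{e^K}^2\ge(1-s_1)^{2K}\norm{e^0}^2 .
\end{equation}
A single small singular value is therefore enough to make RK slow.

Moorman, Tu, Molitor and Needell \cite{MTMN} parallelize RK by averaging $q$ independent updates at each iteration. With the best constant relaxation parameter, their bound halves the error of a consistent system in a number of iterations of order $1/(qs_1)+\kappa^2$. The speedup is thus at most linear in $q$, and it levels off at order $\norm{\mA}_F^2/\sigma_n^2$. It also requires communication at every iteration. If the threads instead run separately and are averaged at the end with fixed weights, then the mean error evolves as for a single thread, and \eqref{eq:meanlower} still holds.

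\subsection{Randomized Kaczmarz with Shared Rows}
We make two changes to this one-time averaging. First, the threads use the same rows and differ only in their starting points. Second, the weights of the average are chosen after the run and may be negative. The method is given in Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Randomized Kaczmarz with Shared Rows}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input} $\mA$, $b$, $x^0\in\R^n$, number of iterations $K$, number of threads $q$
\State Draw independent indices $i_0,\dots,i_{K-1}$ with probabilities $p_i$, from a seed known to all threads
\State Set $x_1^0=x^0$ and $x_j^0=x^0+g_j$ for $j=2,\dots,q$, with independent $g_j\sim\mathcal N(0,\mI)$
\For{$j=1,\dots,q$ in parallel}
  \State Obtain $x_j^K$ from $x_j^0$ by the updates \eqref{eq:rk} with the rows $i_0,\dots,i_{K-1}$
\EndFor
\State Choose $w\in\R^q$ with $\sum_jw_j=1$ to minimize $\norm{\sum_jw_j(\mA x_j^K-b)}$
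\State \textbf{Output} $\hat x=\sum_jw_jx_j^K$
\end{algorithmic}
\end{algorithm}

Each thread needs access to all of $\mA$ and $b$. It performs $K$ ordinary RK steps and computes one residual. The weights solve a least-squares problem with $q-1$ unknowns, which takes $O(mq^2)$ operations. Thread $1$ is plain RK, so the residual of $\hat x$ is never larger than that of RK.

\subsection{Contributions}
Our main result (Theorem~\ref{thm:main}) is that for $3\le q\le n+2$ and any $b$, the output of Algorithm~\ref{alg} satisfies
\[
\Big(\E\norm{\mA(\hat x-x^\star)}^2\Big)^{1/2}\le\sqrt n\,\sigma_n\,(1-\bar s_{q-2})^{K/2}\,\norm{e^0}+\norm{r^\star}.
\]
With $2\ell+2$ threads the rate is at most $1-s_{\ell+1}/2$, however small $\sigma_1,\dots,\sigma_\ell$ are. For the Euclidean error of a consistent system, these singular values affect the iteration count only through $\log\kappa$. The method needs no information about them or their singular vectors.

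The speedup can exceed the number of threads. The ratio $\bar s_{q-2}/s_1$ is at least of order $q^2$ for a typical square Gaussian matrix, and at least of order $q^4$ for the second-difference matrix. On the other hand, the method gains at most a constant factor if the $2q$ smallest singular values are comparable. Indeed, for every matrix with $n\ge2q$ it needs $1/(8\bar s_{2q})$ iterations on some consistent right-hand side (Theorem~\ref{thm:lower}). We also show that the main result fails if the threads draw their rows independently.

The main result follows from a statement about general linear iterations with independent random steps (Theorem~\ref{thm:general}). A standard analysis bounds the rate of such an iteration by the largest eigenvalue of a one-step second-moment matrix. With $d+2$ threads that share their randomness, the largest eigenvalue is replaced by the geometric mean of the $d$ largest. We apply this to RK with averaging and to accelerated RK, both for consistent systems, and to a variance-reduced RK that has no horizon. Table~\ref{tab} compares some of the resulting bounds.

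\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
Method & Iterations per thread & Communication\\ \hline
RK \cite{SV} & $1/s_1$ & none\\
RK with averaging \cite{MTMN} & $1/(qs_1)+\kappa^2$ & every iteration\\
RK with shared rows & $1/\bar s_{q-2}$ & once\\ \hline
Accelerated RK \cite{LW,GHRS} & $\sqrt{\nu/s_1}$ & none\\
Accelerated RK with shared rows, $q=4\ell+2$ & $\sqrt{\nu/s_{\ell+1}}$ & once
\end{tabular}
\caption{Iterations to reach relative error $\varepsilon$ on a consistent system. A factor $O(\log(1/\varepsilon))$ is omitted for the earlier methods, and a factor $O(\log(n\kappa/\varepsilon))$ for ours. The accelerated methods take the parameter $\nu$ of \eqref{eq:nu} and the displayed eigenvalue as inputs.}\label{tab}
\end{table}

\subsection{Organization}
Section~\ref{sec:conv} develops the general result and the bound for Algorithm~\ref{alg}. Section~\ref{sec:consistent} refines this bound for consistent systems, and Section~\ref{sec:other} treats other Kaczmarz iterations. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:examples} evaluates the speedup for specific matrices. The proofs are in the appendices.

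\subsection{Related Work}
Averaged Kaczmarz updates are analyzed in \cite{MTMN,Necoara,RT}, and asynchronous updates in \cite{LWS}. Adding momentum allows more threads to be used profitably \cite{BCW,GD}. Ferreira, Acebr\'on and Monteiro \cite{FAM} study parallel implementations of RK with averaging. They note that threads should not sample the same rows, because from a common starting point they would return the same vector. Averaging over time \cite{EGW} or over independent runs \cite{Jain} reduces the effect of noise. The linear rates in all of these works depend on the smallest singular value.

Much recent work removes the \emph{largest} singular values from the rate, by subspace constraints \cite{LR}, block projections \cite{DNRY} or recursive preconditioning \cite{DS}. Less is known at the other end of the spectrum. Steinerberger \cite{Steinerberger} showed that the error of RK persists along the small singular vectors. Kovalev, Gorbunov, Gasanov and Richt\'arik \cite{KGGR} remove the smallest eigenvalues from the rate of coordinate descent when the corresponding eigenvectors are given. Ke and Luo \cite{KL} treat nearly singular systems with a kernel-augmented Kaczmarz method. Kelner et al.\ \cite{BSLS} use step-size schedules for spectra that consist of a few known clusters, with distributional assumptions in the stochastic case. We are not aware of an earlier guarantee for randomly sampled row projections that removes small singular values for arbitrary matrices and without such information.

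For a \emph{fixed} iteration matrix, removing a few slow modes is classical. Conjugate gradients does so implicitly \cite{AL}, while deflation \cite{Nicolaides} and the recursive projection method \cite{SK} do so explicitly. Adaptive multigrid finds slow modes by relaxing random vectors \cite{Brezina}. Our comparisons are with row-action methods, and we do not claim a better sequential running time than Krylov or direct solvers. The classical arguments do not carry over to RK, whose projections generally have no common invariant subspace. The slow components keep feeding error into the fast ones, as the example in Section~\ref{sec:indep} shows.

Our proof borrows two ideas. One is to track volumes instead of lengths, as in the computation of Lyapunov exponents \cite{BGGS}. The other is the Gaussian calculation behind randomized low-rank approximation \cite{HMT}. Correcting one trajectory by a least-squares combination of a few homogeneous ones is also used in sensitivity analysis for chaotic systems \cite{NW}. Finally, the differences between our threads follow Oja's iteration for the bottom eigenspace of $\mH$. Analyses of that iteration \cite{AZL,HNW} use small steps in order to approach a fixed eigenspace. Here the steps are full projections, and the relevant subspace stays random.

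\section{Convergence of RK with Shared Rows}\label{sec:conv}
For each nonzero row let $a_i\eqdef\mA_i^\top/\norm{\mA_i}$, so that $\sum_ip_ia_ia_i^\top=\mH$. The error of thread $j$ obeys
\begin{equation}\label{eq:error}
e_j^{k+1}=\mP_ke_j^k+\xi_k,\qquad
\mP_k=\mI-a_{i_k}a_{i_k}^\top,\qquad
\xi_k=\frac{r^\star_{i_k}}{\norm{\mA_{i_k}}}\,a_{i_k}.
\end{equation}
Neither $\mP_k$ nor $\xi_k$ depends on $j$. Let $\mPi_K\eqdef\mP_{K-1}\cdots\mP_0$, and let $\eta^k$ be the solution of \eqref{eq:error} with $\eta^0=0$. For any weights that sum to one,
\begin{equation}\label{eq:combine}
\sum_jw_je_j^K=\mPi_K\Big(e^0+\sum_{j\ge2}w_jg_j\Big)+\eta^K .
\end{equation}
Choosing the weights thus amounts to choosing the starting point after the rows have been drawn. The matrix $\mPi_K$ need not be small for this to succeed. It only has to be close to a matrix of low rank.

\begin{definition}\label{def}
For a matrix $\mT$ and an integer $d\ge1$, let $\tau_d(\mT)$ be the sum of the squared singular values of $\mT$ other than the $d-1$ largest. For a positive semidefinite matrix $\mM$, let $\rho_d(\mM)$ be the geometric mean of its $d$ largest eigenvalues.
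\end{definition}

We work under the following assumption, which covers other iterations besides RK.

\begin{assumption}\label{ass}
The random matrices $\mP_0,\mP_1,\dots\in\R^{N\times N}$ are independent, and there are fixed matrices $\mB\succ0$ and $\mM\succeq0$ such that
\[
\E\big[\mP_k^\top\mB\mP_k\big]\preceq\mB^{1/2}\mM\mB^{1/2}\qquad\text{for all }k.
\]
\end{assumption}

For RK this holds with $N=n$, $\mB=\mI$ and $\mM=\mI-\mH$. The usual argument uses only the largest eigenvalue of $\mM$. The next lemma, proved in Appendix~\ref{app:tail}, uses the others as well.

\begin{lemma}\label{lem:tail}
Under Assumption~\ref{ass}, for $1\le d\le N$ and $K\ge0$,
\[
\E\,\tau_d\big(\mB^{1/2}\mPi_K\big)\le\tr(\mB)\,\rho_d(\mM)^K .
\]
\end{lemma}

\subsection{Choice of Weights}
The leading right singular vectors of $\mB^{1/2}\mPi_K$ depend on the whole run and are never computed. Gaussian starting points let us cancel the initial error along them, whatever they are. The following is a form of the calculation in \cite[Theorem~10.5]{HMT}. We include the proof in Appendix~\ref{app:weights}.

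\begin{lemma}\label{lem:weights}
Fix $\mT\in\R^{N\times N}$, $u\in\R^N$ and $1\le d\le N$. Let $\mG\in\R^{N\times(d+1)}$ have independent standard Gaussian entries. There is a vector $c\in\R^{d+1}$, depending on $\mT$, $u$ and $\mG$, such that
\[
\E\norm{\mT(u+\mG c)}^2\le\tau_d(\mT)\norm{u}^2\qquad\text{and}\qquad\E\norm{c}^2\le\norm{u}^2 .
\]
\end{lemma}

\subsection{General Result}
The two lemmas combine into the following theorem. It is proved in Appendix~\ref{app:main}, together with Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:general}
Suppose Assumption~\ref{ass} holds, $1\le d\le N$ and $q=d+2$. Let $\xi_0,\xi_1,\dots\in\R^N$ be random vectors, and let
\[
u_j^{k+1}=\mP_ku_j^k+\xi_k,\qquad j=1,\dots,q.
\]
Suppose that $u_1^0=u^0$ is fixed and that $u_j^0=u^0+g_j$ for $j\ge2$, where the $g_j\sim\mathcal N(0,\mI)$ are independent of each other and of the sequence $(\mP_k,\xi_k)$. Let $\eta^k$ solve the same recursion with $\eta^0=0$. Then for each $K$ there are random weights with $\sum_jw_j=1$ such that
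\[
\E\Big\|\sum_jw_ju_j^K-\eta^K\Big\|_{\mB}^2\le\tr(\mB)\,\rho_d(\mM)^K\norm{u^0}^2
\qquad\text{and}\qquad
\E\sum_{j\ge2}w_j^2\le\norm{u^0}^2 .
\]
\end{theorem}

These weights depend on the unknown initial error. However, $\norm{\mA x-b}^2=\norm{\mA(x-x^\star)}^2+\norm{r^\star}^2$, so the weights of Algorithm~\ref{alg} do at least as well in the norm $\norm{\mA\,\cdot\,}$.

\begin{theorem}\label{thm:main}
Let $1\le d\le n$ and $q=d+2$. For any $b$ and $K\ge0$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\Big(\E\norm{\mA(\hat x-x^\star)}^2\Big)^{1/2}\le\sqrt n\,\sigma_n\,(1-\bar s_d)^{K/2}\,\norm{e^0}+\norm{r^\star}.
\end{equation}
If $h$ independent groups of $q$ threads are run, and the residual is minimized over affine combinations of all $hq$ final iterates, then \eqref{eq:main} holds with $\norm{r^\star}$ replaced by $\norm{r^\star}/\sqrt h$.
\end{theorem}

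After division by $\sigma_1$, the theorem gives the horizon $\norm{r^\star}^2/(h\sigma_1^2)$ for the squared Euclidean error. For $h=1$ this is the horizon in \eqref{eq:classical}. Threads that share rows improve the rate, and groups with independent rows reduce the horizon. Both effects need only one round of communication.

The bound on the weights in Theorem~\ref{thm:general} also shows that the cancellation tolerates errors. Suppose each $x_j^K$ in Algorithm~\ref{alg} is moved arbitrarily by at most $\delta$ before the weights are chosen. The weights of Theorem~\ref{thm:general} have $\sum_j|w_j|\le1+2\sqrt q\,(\sum_{j\ge2}w_j^2)^{1/2}$. Hence the right side of \eqref{eq:main} increases by at most $\sigma_n\delta(1+2\sqrt q\,\norm{e^0})$, which involves neither $K$ nor $\kappa$.

\section{Consistent Systems}\label{sec:consistent}
In this section $r^\star=0$. The proofs are in Appendix~\ref{app:consistent}.

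\begin{corollary}\label{cor:consistent}
Suppose \eqref{eq:system} is consistent, $1\le d\le n$ and $q=d+2$. Then
\[
\E\norm{\hat x-x^\star}^2\le n\kappa^2(1-\bar s_d)^K\norm{e^0}^2,
\qquad\text{and}\qquad
\bar s_d\ge\frac{d}{\norm{\mA}_F^2\,\norm{\mA^\dagger}_F^2}.
\]
\end{corollary}

The second inequality gives a comparison with \cite{MTMN} in terms of the stable rank, the ratio of the squared Frobenius and spectral norms. The speedup from averaging independent updates grows linearly \emph{until} $q$ reaches the stable rank of $\mA$. The ratio $\bar s_d/s_1$ is at least $d$ divided by the stable rank of $\mA^\dagger$, a bound that grows linearly \emph{after} $d$ passes that stable rank.

\subsection{Nearly Singular Systems}
To remove $\ell$ singular values, Theorem~\ref{thm:main} uses $2\ell+2$ threads and loses a factor of two in the rate. If these singular values are negligible on the time scale of the run, both factors of two can be avoided. We write $\mathbf 1_{\mathcal A}$ for the indicator of an event $\mathcal A$.

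\begin{theorem}\label{thm:singular}
Suppose \eqref{eq:system} is consistent, $1\le\ell\le n-1$ and $q=\ell+3$. There is an event $\mathcal A$ of probability at least $1-4K(s_1+\dots+s_\ell)$ such that
\[
\E\Big[\norm{\mA(\hat x-x^\star)}^2\,\mathbf 1_{\mathcal A}\Big]\le2n\sigma_n^2\,(1-s_{\ell+1})^K\norm{e^0}^2 .
\]
\end{theorem}

Theorem~\ref{thm:lower} below shows that $\ell$ threads are not enough in this regime.

\subsection{Weights from Sampled Rows}
When $m$ is very large, one may wish to avoid computing full residuals. Let $\nu$ be any number with
\begin{equation}\label{eq:nu}
\nu\ge\max_i\,a_i^\top\mH^{-1}a_i .
\end{equation}
The quantity $a_i^\top\mH^{-1}a_i$ is the leverage score of row $i$ divided by $p_i$. Its mean under $p$ is $n$, and it can be of order $n$ for all $i$ even when $\kappa$ is huge. For rows of equal norm, $\nu=m$ is always valid.

\begin{corollary}\label{cor:sampled}
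Suppose \eqref{eq:system} is consistent, $1\le d\le n$, $q=d+2$ and $0<\delta<1$. After the run, draw $L\ge8\nu\log(q/\delta)$ further independent rows from $p$. Choose the weights to minimize the sum of $(\mA_i\hat x-b_i)^2/\norm{\mA_i}^2$ over these rows. Then there is an event $\mathcal A$ of probability at least $1-\delta$ such that
\[
\E\Big[\norm{\mA(\hat x-x^\star)}^2\,\mathbf 1_{\mathcal A}\Big]\le2n\sigma_n^2\,(1-\bar s_d)^K\norm{e^0}^2 .
\]
\end{corollary}

On a single machine, this version makes one pass over $K+L$ sampled equations and stores $O(qn)$ numbers.

\subsection{Outliers at Both Ends of the Spectrum}
The largest singular values enter the rate through $\norm{\mA}_F^2$. They can be removed beforehand by enforcing a few equations exactly, as in the subspace-constrained method of Lok and Rebrova \cite{LR}. The two reductions are compatible.

\begin{corollary}\label{cor:both}
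Suppose \eqref{eq:system} is consistent and $1\le\ell\le(n-1)/4$. Let $\mS\in\R^{(2\ell+1)\times m}$ be standard Gaussian, let the columns of $\mQ$ be an orthonormal basis of $\ker(\mS\mA)$, and let $\tilde x$ be the projection of $x^0$ onto $\{x:\mS\mA x=\mS b\}$. Run Algorithm~\ref{alg} on $(\mA\mQ)y=b-\mA\tilde x$ from $y^0=0$ with $q=2\ell+2$, and put $\hat x=\tilde x+\mQ\hat y$. Then
\[
\E\big[\norm{\hat x-x^\star}^2\mid\mS\big]\le n\kappa^2\left(1-\frac{\sigma_{\ell+1}^2}{2\norm{\mA\mQ}_F^2}\right)^{K}\norm{e^0}^2
\qquad\text{and}\qquad
\E\norm{\mA\mQ}_F^2\le2\sum_{j\le n-\ell}\sigma_j^2 .
\]
\end{corollary}

The setup takes $O(mn\ell)$ operations if $\mQ$ is stored as Householder reflections, and its result must be shared by the threads. Suppose the singular values are comparable apart from $\ell$ outliers at each end. Then with probability $0.9$ over $\mS$, a relative error $\varepsilon$ in mean square is reached in $O(n\log(n\kappa/\varepsilon))$ iterations.

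\section{Other Kaczmarz Iterations}\label{sec:other}
We now replace \eqref{eq:rk} by other updates. In each case the threads share all random choices, and $\hat x$ is the affine combination of the vectors $x_j^K$ with the smallest residual. If an update maintains a pair $(x,z)$, then thread $1$ starts from $(x^0,x^0)$, and each other thread adds an independent standard Gaussian vector in $\R^{2n}$ to this pair. The proofs are in Appendix~\ref{app:other}.

\subsection{Averaging}
The speedup from shared rows multiplies with the speedup from averaging. Consider the update of \cite{MTMN} with uniform weights,
\begin{equation}\label{eq:rka}
x^{k+1}=x^k-\frac\alpha\beta\sum_{i\in J_k}\frac{\mA_ix^k-b_i}{\norm{\mA_i}^2}\mA_i^\top,
\end{equation}
where $J_k$ consists of $\beta$ independent samples from $p$. We take the relaxation parameter of \cite{RT}.

\begin{corollary}\label{cor:rka}
Suppose \eqref{eq:system} is consistent, $1\le d\le n$ and $\alpha=\beta/(1+(\beta-1)s_n)$. With $d+2$ threads that each run \eqref{eq:rka},
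\[
\E\norm{\mA(\hat x-x^\star)}^2\le n\sigma_n^2\,(1-\alpha\bar s_d)^K\norm{e^0}^2 .
\]
\end{corollary}

\subsection{Acceleration}
Given $\nu$ as in \eqref{eq:nu} and a parameter $\lambda>0$, put $\theta=\sqrt{\lambda/\nu}$. Accelerated RK \cite{LW,GHRS} can be written as
\begin{equation}\label{eq:ark}
\begin{aligned}
y^k&=\frac{x^k+\theta z^k}{1+\theta}, &\qquad \Delta^k&=\frac{\mA_{i_k}y^k-b_{i_k}}{\norm{\mA_{i_k}}^2}\mA_{i_k}^\top,\\
x^{k+1}&=y^k-\Delta^k, & z^{k+1}&=\frac{z^k+\theta x^k}{1+\theta}-\frac\theta\lambda\,\Delta^k .
\end{aligned}
\end{equation}
Its usual analysis requires $\lambda\le s_1$. With shared rows, $\lambda$ may lie inside the spectrum.

\begin{theorem}\label{thm:accel}
Suppose \eqref{eq:system} is consistent, $1\le\ell\le n/2$ and $0<\lambda\le s_{\ell+1}$. With $4\ell+2$ threads that each run \eqref{eq:ark},
\[
\E\norm{\mA(\hat x-x^\star)}^2\le4n\sigma_n^2\,\Big(1-\sqrt{\lambda/\nu}\Big)^{K/2}\norm{e^0}^2 .
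\]
\end{theorem}

\subsection{Removing the Horizon}
For inconsistent systems, the horizon disappears if each thread occasionally makes a full pass over the rows. We use the loopless form \cite{KHR} of the variance reduction of \cite{JZ}:
\begin{equation}\label{eq:vr}
\begin{aligned}
x^{k+1}&=x^k-\frac16\left(a_{i_k}a_{i_k}^\top(x^k-z^k)+\frac{\mA^\top(\mA z^k-b)}{\norm{\mA}_F^2}\right),\\
z^{k+1}&=\begin{cases}x^k&\text{with probability }1/m,\\ z^k&\text{otherwise.}\end{cases}
\end{aligned}
\end{equation}
The coin tosses are independent of each other and of the rows. The vector $\mA^\top(\mA z^k-b)$ is recomputed only when $z^k$ changes, so after the first pass an iteration costs $O(n)$ operations in expectation.

\begin{theorem}\label{thm:vr}
Let $b$ be arbitrary and $1\le\ell\le n-1$. With $2\ell+2$ threads that each run \eqref{eq:vr},
\[
\E\norm{\mA(\hat x-x^\star)}^2\le3m\sigma_n^2\left(1-\min\Big\{\frac{s_{\ell+1}}6,\frac1{2m}\Big\}\right)^{K/2}\norm{e^0}^2 .
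\]
\end{theorem}

The least-squares solution is thus found to relative error $\varepsilon$ in $O\big((m+1/s_{\ell+1})\log(m\kappa/\varepsilon)\big)$ iterations, with one round of communication and no spectral information.

\section{Lower Bounds}\label{sec:lower}
The proofs for this section are in Appendix~\ref{app:lower}.

\subsection{Shared Rows}
The first bound holds for every matrix. It allows arbitrary starting points, and weights chosen with knowledge of the solution.

\begin{theorem}\label{thm:lower}
Let $1\le q\le\ell\le n$ and $K\ge0$. Suppose $q$ threads run \eqref{eq:rk} with shared rows, from starting points that do not depend on $b$. There is a unit vector $x^\star$ such that, for $b=\mA x^\star$,
\[
\E\min_{\sum_jw_j=1}\Big\|\sum_jw_jx_j^K-x^\star\Big\|^2\ge1-\frac{q-1}{\ell}-2K\bar s_\ell .
\]
\end{theorem}

If $2q\le n$, then $\ell=2q$ shows that a mean squared error of $1/4$ requires $K\ge1/(8\bar s_{2q})$. By Corollary~\ref{cor:consistent} with $x^0=0$, it is reached once $K\ge\log(4n\kappa^2)/\bar s_{q-2}$. The two bounds agree up to the logarithm and a constant factor in the number of threads. If instead $q\le\ell$ and $K(s_1+\dots+s_\ell)\le1/4$, then the mean squared error is at least $1/(2\ell)$. So Theorem~\ref{thm:singular} uses at most two more threads than necessary.

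\subsection{Independent Rows}\label{sec:indep}
We saw in \eqref{eq:meanlower} that fixed weights do not suffice. The following example shows that optimal weights do not suffice either, unless the rows are shared.

Let $n=N+1$ and $0<\epsilon\le N^{-1/2}$. Let $\mA$ have the $2N$ rows $(\pm\epsilon,\mI_i)$, where $\mI_i$ is row $i$ of the $N\times N$ identity. Then $\sigma_1^2=2N\epsilon^2$ and $\sigma_2^2=\dots=\sigma_n^2=2$, so $\bar s_2\ge1/(2n)$. Four threads with shared rows therefore converge at the rate $1-1/(2n)$ for every such $\epsilon$.

\begin{proposition}\label{prop:indep}
Consider a consistent system with this matrix, where $N\ge18q^2$. Let $q$ threads run \eqref{eq:rk} with independent rows. Suppose their initial errors are fixed, have norm at most $D$, and have first coordinates of magnitude at least $\gamma>0$. If
\[
N\log(10qN)\le K\le\frac{\gamma^2}{16qD^2\epsilon^2},
\]
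then with probability at least $0.8$, every affine combination of $x_1^K,\dots,x_q^K$ has error at least $\frac{\gamma\epsilon}{4}\sqrt{N/q}$.
\end{proposition}

As $\epsilon\to0$ with the other parameters fixed, independent threads stall at an error of order $\epsilon$ for about $\epsilon^{-2}$ iterations. Threads with shared rows reach any fixed power of $\epsilon$ in $O(\log(1/\epsilon))$ iterations.

The reason is visible in the iterates. A projection onto the row $(\pm\epsilon,\mI_i)$ sets coordinate $i+1$ of the error to $\mp\epsilon$ times the first coordinate. The slow component thus leaves a random sign pattern in the other coordinates. Even an exact final correction along $v_1$ would not remove it. Shared rows give every thread the same pattern, so it cancels together with the slow component.

\section{Examples}\label{sec:examples}
We evaluate the ratio $\bar s_d/s_1$ analytically for several matrices. By \eqref{eq:meanlower}, this ratio compares our rate with the true worst-case mean-square rate of RK, up to a factor of about two.

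\subsection{Random and Randomly Perturbed Matrices}
The small singular values of a randomly perturbed matrix cannot cluster at zero. We use this well-known fact in the following form, proved in Appendix~\ref{app:random}.

\begin{proposition}\label{prop:random}
Let $\mA=\mA_0+\delta\mG$, where $\mA_0\in\R^{m\times n}$ is fixed, $m\ge n$, $\delta>0$ and $\mG$ is standard Gaussian. For $4\le d\le n$,
\[
\E\left[\frac{d}{\sigma_1^2+\dots+\sigma_d^2}\right]\le\frac{25\,n}{\delta^2d^2}.
\]
\end{proposition}

For an $n\times n$ standard Gaussian matrix, $\E\norm{\mA}_F^2=n^2$, and both $n\sigma_1^2$ and $\kappa/n$ converge in distribution \cite{Edelman}. Together with Markov's inequality, this gives absolute constants $c,C>0$ such that, for each $4\le d\le n$, with probability at least $0.9$,
\[
s_1\le C/n^3,\qquad\kappa\le Cn,\qquad\bar s_d\ge c\,d^2/n^3 .
\]
In that case RK needs order $n^3\log(1/\varepsilon)$ iterations from a worst-case start, while Algorithm~\ref{alg} needs $O(n^3q^{-2}\log(n/\varepsilon))$. For $\varepsilon\le1/n$, even the total work of all threads, including the final step, is smaller than that of RK by a factor of order $q$.

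\subsection{The Second-Difference Matrix}
The tridiagonal matrix with rows $(-1,2,-1)$ has $\sigma_j=4\sin^2\frac{j\pi}{2n+2}$. Hence $\sigma_j/\sigma_1\ge(2j/\pi)^2$, and $\bar s_d/s_1\ge d^4/31$ for all $d\le n$.

\subsection{Well-Conditioned Matrices}
For any matrix, $\bar s_d/s_1\le\kappa^2$. Shared rows therefore gain little on tall Gaussian matrices such as those in the experiments of \cite{MTMN}. There the speedup has to come from averaging independent updates, and Corollary~\ref{cor:rka} allows the processors to be divided between the two uses.

\section{Conclusion}
Threads that run RK on a common sequence of rows and are averaged once converge at a rate set by the mean of the smallest squared singular values. The method uses no spectral information and does not enlarge the convergence horizon. Its iteration count is determined for every matrix, up to a logarithm and a constant factor in the number of threads. The same argument removes small singular values from averaged, accelerated and variance-reduced RK.

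We do not know whether $\bar s_d$ can be replaced by a constant multiple of $s_d$ outside the regime of Theorem~\ref{thm:singular}. We have also not tested the method numerically or analyzed the final least-squares step in floating-point arithmetic.

\begin{thebibliography}{99}
\small
\bibitem{AZL} Z.~Allen-Zhu and Y.~Li. First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal rate. In \emph{FOCS}, 2017.
\bibitem{AL} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.}, 48, 1986.
\bibitem{BGGS} G.~Benettin, L.~Galgani, A.~Giorgilli, and J.-M.~Strelcyn. Lyapunov characteristic exponents for smooth dynamical systems and for Hamiltonian systems; a method for computing all of them. \emph{Meccanica}, 15, 1980.
\bibitem{BCW} R.~Bollapragada, T.~Chen, and R.~Ward. On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553, 2022.
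\bibitem{Brezina} M.~Brezina, R.~Falgout, S.~MacLachlan, T.~Manteuffel, S.~McCormick, and J.~Ruge. Adaptive smoothed aggregation ($\alpha$SA). \emph{SIAM J. Sci. Comput.}, 25, 2004.
\bibitem{DNRY} M.~Derezi\'nski, D.~Needell, E.~Rebrova, and J.~Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673, 2025.
\bibitem{DS} M.~Derezi\'nski and A.~Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.
\bibitem{Edelman} A.~Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM J. Matrix Anal. Appl.}, 9, 1988.
\bibitem{EGW} E.~N.~Epperly, G.~Goldshlager, and R.~J.~Webber. Randomized Kaczmarz with tail averaging. arXiv:2411.19877, 2024.
\bibitem{FAM} I.~Ferreira, J.~A.~Acebr\'on, and J.~Monteiro. Parallelization strategies for the randomized Kaczmarz algorithm on large-scale dense systems. arXiv:2401.17474, 2024.
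\bibitem{GD} S.~Garg and M.~Derezi\'nski. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609, 2026.
\bibitem{GHRS} R.~M.~Gower, F.~Hanzely, P.~Richt\'arik, and S.~U.~Stich. Accelerated stochastic matrix inversion: general theory and speeding up BFGS rules for faster second-order optimization. In \emph{NeurIPS}, 2018.
\bibitem{HMT} N.~Halko, P.-G.~Martinsson, and J.~A.~Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.}, 53, 2011.
\bibitem{HNW} D.~Huang, J.~Niles-Weed, and R.~Ward. Streaming $k$-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates. In \emph{COLT}, 2021.
\bibitem{Jain} P.~Jain, S.~M.~Kakade, R.~Kidambi, P.~Netrapalli, and A.~Sidford. Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification. \emph{J. Mach. Learn. Res.}, 18, 2018.
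\bibitem{JZ} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NeurIPS}, 2013.
\bibitem{KL} Y.~Ke and H.~Luo. Robust Kaczmarz methods for nearly singular linear systems. arXiv:2602.21916, 2026.
\bibitem{BSLS} J.~Kelner, A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant, and H.~Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. In \emph{COLT}, 2022.
\bibitem{KGGR} D.~Kovalev, E.~Gorbunov, E.~Gasanov, and P.~Richt\'arik. Stochastic spectral and conjugate descent methods. arXiv:1802.03703, 2018.
\bibitem{KHR} D.~Kovalev, S.~Horv\'ath, and P.~Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In \emph{ALT}, 2020.
\bibitem{LW} J.~Liu and S.~J.~Wright. An accelerated randomized Kaczmarz algorithm. \emph{Math. Comp.}, 85, 2016.
\bibitem{LWS} J.~Liu, S.~J.~Wright, and S.~Sridhar. An asynchronous parallel randomized Kaczmarz algorithm. arXiv:1401.4780, 2014.
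\bibitem{LR} J.~Lok and E.~Rebrova. A subspace constrained randomized Kaczmarz method for structure or external knowledge exploitation. \emph{Linear Algebra Appl.}, 698, 2024.
\bibitem{ML} M.~Marcus and L.~Lopes. Inequalities for symmetric functions and Hermitian matrices. \emph{Canad. J. Math.}, 9, 1957.
\bibitem{MTMN} J.~D.~Moorman, T.~K.~Tu, D.~Molitor, and D.~Needell. Randomized Kaczmarz with averaging. \emph{BIT}, 61, 2021. arXiv:2002.04126.
\bibitem{Necoara} I.~Necoara. Faster randomized block Kaczmarz algorithms. \emph{SIAM J. Matrix Anal. Appl.}, 40, 2019.
\bibitem{Needell} D.~Needell. Randomized Kaczmarz solver for noisy linear systems. \emph{BIT}, 50, 2010.
\bibitem{NW} A.~Ni and Q.~Wang. Sensitivity analysis on chaotic dynamical systems by non-intrusive least squares shadowing (NILSS). \emph{J. Comput. Phys.}, 347, 2017.
\bibitem{Nicolaides} R.~A.~Nicolaides. Deflation of conjugate gradients with applications to boundary value problems. \emph{SIAM J. Numer. Anal.}, 24, 1987.
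\bibitem{RT} P.~Richt\'arik and M.~Tak\'a\v{c}. Stochastic reformulations of linear systems: algorithms and convergence theory. \emph{SIAM J. Matrix Anal. Appl.}, 41, 2020.
\bibitem{SK} G.~M.~Shroff and H.~B.~Keller. Stabilization of unstable procedures: the recursive projection method. \emph{SIAM J. Numer. Anal.}, 30, 1993.
\bibitem{Steinerberger} S.~Steinerberger. Randomized Kaczmarz converges along small singular vectors. \emph{SIAM J. Matrix Anal. Appl.}, 42, 2021.
\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15, 2009.
\bibitem{Tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{ZF} A.~Zouzias and N.~M.~Freris. Randomized extended Kaczmarz for solving least squares. \emph{SIAM J. Matrix Anal. Appl.}, 34, 2013.
\end{thebibliography}

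\appendix

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
For a positive semidefinite $\mX\in\R^{N\times N}$ with eigenvalues $\lambda_1,\dots,\lambda_N$, define
\[
\phi(\mX)\eqdef\Bigg(\sum_{j_1,\dots,j_d\text{ distinct}}\lambda_{j_1}\cdots\lambda_{j_d}\Bigg)^{1/d},
\]
where the sum is over ordered tuples. Equivalently, $\phi(\mX)^d$ is $d!$ times the sum of the $d\times d$ principal minors of $\mX$. We need three properties of $\phi$.

First,
\begin{equation}\label{eq:phi1}
\tau_d(\mT)\le\phi(\mT^\top\mT)\le\norm{\mT}_F^2 .
\end{equation}
For the upper bound, drop the condition that the indices be distinct. For the lower bound, sum over one index at a time, starting with the last. Each such sum omits at most $d-1$ eigenvalues of $\mT^\top\mT$, so it is at least $\tau_d(\mT)$.

Second, $\phi(\mX+\mY)\ge\phi(\mX)+\phi(\mY)$ for $\mX,\mY\succeq0$. For diagonal matrices this is the inequality of Marcus and Lopes \cite{ML}, which states that the $d$th root of the $d$th elementary symmetric polynomial is superadditive on nonnegative vectors. In general, work in an eigenbasis of $\mX+\mY$, and let $\mX'$ and $\mY'$ be the diagonal parts of $\mX$ and $\mY$. Then
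\[
\phi(\mX+\mY)=\phi(\mX'+\mY')\ge\phi(\mX')+\phi(\mY')\ge\phi(\mX)+\phi(\mY),
\]
where the last step applies Hadamard's inequality to each principal minor. Since $\phi$ is also nonnegative and homogeneous of degree one, it is concave and increasing on the positive semidefinite cone.

Third,
\begin{equation}\label{eq:phi3}
\phi(\mT^\top\mM\mT)\le\rho_d(\mM)\,\phi(\mT^\top\mT).
\end{equation}
To see this, let $\mW$ consist of $d$ columns of $\mT$, and write $\mW=\mQ\mR$ with $\mQ^\top\mQ=\mI$ and $\mR$ square. By eigenvalue interlacing, $\det(\mQ^\top\mM\mQ)\le\rho_d(\mM)^d$. Hence
\[
\det(\mW^\top\mM\mW)=\det(\mR)^2\det(\mQ^\top\mM\mQ)\le\rho_d(\mM)^d\det(\mW^\top\mW).
\]
Summing over all choices of $d$ columns gives \eqref{eq:phi3}.

Now put $\mT_k=\mB^{1/2}\mPi_k$ and $\mX_k=\mT_k^\top\mT_k$, so that $\mX_0=\mB$. Since $\mP_k$ is independent of $\mPi_k$, Assumption~\ref{ass} gives
\[
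\E[\mX_{k+1}\mid\mPi_k]=\mPi_k^\top\,\E[\mP_k^\top\mB\mP_k]\,\mPi_k\preceq\mT_k^\top\mM\mT_k .
\]
By Jensen's inequality, monotonicity and \eqref{eq:phi3},
\[
\E[\phi(\mX_{k+1})\mid\mPi_k]\le\phi(\mT_k^\top\mM\mT_k)\le\rho_d(\mM)\,\phi(\mX_k).
\]
Iterating and using \eqref{eq:phi1} at both ends,
\[
\E\,\tau_d(\mT_K)\le\E\,\phi(\mX_K)\le\rho_d(\mM)^K\phi(\mB)\le\rho_d(\mM)^K\tr(\mB).
\]
This proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}
We prove a slightly more general identity, which is also used for Corollary~\ref{cor:both}. Let $\mT$ be any matrix with $N$ columns, let $0\le r<N$, and let $\mG\in\R^{N\times t}$ be standard Gaussian with $t\ge r+2$. Let $[\mV_1\ \mV_2]$ be an orthogonal matrix of right singular vectors of $\mT$, where $\mV_1$ belongs to the $r$ largest singular values. Then $\norm{\mT\mV_2}_F^2=\tau_{r+1}(\mT)$. The matrices $\mG_1=\mV_1^\top\mG$ and $\mG_2=\mV_2^\top\mG$ are independent and standard Gaussian.

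Set $c=-\mG_1^\dagger\mV_1^\top u$, with $c=0$ if $r=0$. The mean of an inverse Wishart matrix is $\E(\mG_1\mG_1^\top)^{-1}=\mI/(t-r-1)$, so
\[
\E\norm{c}^2=\frac{\norm{\mV_1^\top u}^2}{t-r-1}.
\]
Almost surely $\mG_1$ has full row rank. Then $\mV_1^\top(u+\mG c)=0$, and therefore $\mT(u+\mG c)=\mT\mV_2(\mV_2^\top u+\mG_2c)$. Given $\mG_1$, the vector $\mG_2c$ is $\mathcal N(0,\norm c^2\mI)$. It follows that
\begin{equation}\label{eq:hmt}
\E\norm{\mT(u+\mG c)}^2=\norm{\mT\mV_2\mV_2^\top u}^2+\tau_{r+1}(\mT)\,\frac{\norm{\mV_1^\top u}^2}{t-r-1}.
\end{equation}
For the lemma, take $r=d-1$ and $t=d+1$, so that $t-r-1=1$. The first term in \eqref{eq:hmt} is at most $\tau_d(\mT)\norm{\mV_2^\top u}^2$, and $\norm{\mV_1^\top u}^2+\norm{\mV_2^\top u}^2=\norm u^2$. \qed

\section{Proofs of Theorems~\ref{thm:general} and~\ref{thm:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:general}}
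Let $\mG=[g_2\ \cdots\ g_q]$, which has $d+1$ columns and is independent of $\mPi_K$. Condition on $\mPi_K$ and apply Lemma~\ref{lem:weights} with $\mT=\mB^{1/2}\mPi_K$ and $u=u^0$. Put $(w_2,\dots,w_q)=c^\top$ and $w_1=1-\sum_{j\ge2}w_j$. As in \eqref{eq:combine},
\[
\sum_jw_ju_j^K-\eta^K=\mPi_K(u^0+\mG c).
\]
The conditional mean of the squared $\mB$-norm of this vector is at most $\tau_d(\mB^{1/2}\mPi_K)\norm{u^0}^2$. Taking expectations and applying Lemma~\ref{lem:tail} gives the first bound. The second is the bound on $\E\norm c^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
In \eqref{eq:error} we have $\E[\mP_k^\top\mP_k]=\mI-\mH$. By the inequality of arithmetic and geometric means, $\rho_d(\mI-\mH)\le1-\bar s_d$. Theorem~\ref{thm:general} with $\mB=\mI$ therefore gives an affine combination with error $f+\eta^K$, where
\begin{equation}\label{eq:f}
\E\norm f^2\le n(1-\bar s_d)^K\norm{e^0}^2 .
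\end{equation}

We next show that $\E\norm{\mA\eta^K}^2\le\norm{r^\star}^2$, by a monotonicity argument familiar from stochastic gradient descent \cite{Jain}. Since $\E\xi_k=\mA^\top r^\star/\norm{\mA}_F^2=0$, induction gives $\E\eta^k=0$. The vector $\eta^k$ is independent of $i_k$, so $\mC_k=\E[\eta^k(\eta^k)^\top]$ satisfies
\[
\mC_{k+1}=\E[\mP_0\mC_k\mP_0]+\E[\xi_0\xi_0^\top],\qquad\mC_0=0 .
\]
The map from $\mC_k$ to $\mC_{k+1}$ preserves the semidefinite order, and $\mC_1\succeq\mC_0$. Hence $\mC_{k+1}\succeq\mC_k$ for all $k$. Taking traces,
\[
0\le\tr\mC_{K+1}-\tr\mC_K=-\tr(\mH\mC_K)+\frac{\norm{r^\star}^2}{\norm{\mA}_F^2},
\]
which is the claim.

The output $\hat x$ minimizes $\norm{\mA(x-x^\star)}$ over all affine combinations. So $\norm{\mA(\hat x-x^\star)}\le\sigma_n\norm f+\norm{\mA\eta^K}$, and Minkowski's inequality gives \eqref{eq:main}.

With $h$ groups, compare $\hat x$ with the mean of the $h$ combinations just constructed. The mean of the vectors $f$ still satisfies \eqref{eq:f}, by convexity. The vectors $\eta^K$ are independent and centered, so their mean $\bar\eta$ has $\E\norm{\mA\bar\eta}^2\le\norm{r^\star}^2/h$. \qed

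\section{Proofs for Consistent Systems}\label{app:consistent}

\subsection{Proof of Corollary~\ref{cor:consistent}}
The first bound is \eqref{eq:main} divided by $\sigma_1$ and squared. For the second, the arithmetic mean is at least the harmonic mean, so $\bar s_d\ge d/\sum_{j\le d}s_j^{-1}$. Finally, $\sum_{j\le n}s_j^{-1}=\norm{\mA}_F^2\norm{\mA^\dagger}_F^2$. \qed

\subsection{Proof of Theorem~\ref{thm:singular}}
Let $\mV=[v_1\ \cdots\ v_\ell]$. Since $\E\mPi_K=(\mI-\mH)^K$, Jensen's and Bernoulli's inequalities give
\begin{equation}\label{eq:survive}
\E\norm{\mPi_K\mV}_F^2\ge\sum_{j\le\ell}(1-s_j)^{2K}\ge\ell-2K(s_1+\dots+s_\ell).
\end{equation}
Write $\Gamma(\mW)=\det(\mW^\top\mW)$ for the Gram determinant. The singular values of $\mPi_K\mV$ lie in $[0,1]$, so
\[
0\le1-\Gamma(\mPi_K\mV)\le\ell-\norm{\mPi_K\mV}_F^2 .
\]
By \eqref{eq:survive} and Markov's inequality, the event $\mathcal A=\{\Gamma(\mPi_K\mV)\ge1/2\}$ has the stated probability.

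Let $\mW$ have $\ell+1$ independent columns, and let $\mQ$ be an orthonormal basis of its range. Then $\Gamma(\mP_k\mW)=(1-\norm{\mQ^\top a_{i_k}}^2)\Gamma(\mW)$. Moreover, $\E\norm{\mQ^\top a_{i_k}}^2=\tr(\mQ^\top\mH\mQ)\ge s_{\ell+1}$ by interlacing. Thus $\E\,\Gamma(\mP_k\mW)\le(1-s_{\ell+1})\Gamma(\mW)$. This also holds for dependent columns, where both sides vanish. Iterating,
\[
\E\,\Gamma\big(\mPi_K[\mV\ v_j]\big)\le(1-s_{\ell+1})^K\qquad\text{for }j>\ell .
\]
Let $\mR$ be the projection onto the orthogonal complement of the range of $\mPi_K\mV$. Then $\Gamma(\mPi_K[\mV\ v_j])=\Gamma(\mPi_K\mV)\norm{\mR\mPi_Kv_j}^2$. Summing over $j>\ell$ and using $\mR\mPi_K\mV=0$,
\[
\E\big[\Gamma(\mPi_K\mV)\,\norm{\mR\mPi_K}_F^2\big]\le n(1-s_{\ell+1})^K .
\]
The matrix $\mPi_K-\mR\mPi_K$ has rank at most $\ell$, so $\norm{\mR\mPi_K}_F^2\ge\tau_{\ell+1}(\mPi_K)$ by the Eckart--Young theorem. Therefore $\E[\tau_{\ell+1}(\mPi_K)\mathbf 1_{\mathcal A}]\le2n(1-s_{\ell+1})^K$.

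The event $\mathcal A$ depends only on the rows. Condition on the rows and apply Lemma~\ref{lem:weights} with $d=\ell+1$. By \eqref{eq:combine}, the conditional mean of $\norm{\mA(\hat x-x^\star)}^2$ is at most $\sigma_n^2\tau_{\ell+1}(\mPi_K)\norm{e^0}^2$, and the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:sampled}}
Let $\hat\mH$ be the mean of $a_ia_i^\top$ over the $L$ new rows. The weights minimize $\norm{\hat x-x^\star}_{\hat\mH}$. Condition on the run, and let $\mW$ be a basis of the span of $e_1^K,\dots,e_q^K$ with $\mW^\top\mH\mW=\mI$. If the span is zero, there is nothing to prove. Otherwise the matrices $\mW^\top a_ia_i^\top\mW$ have order at most $q$, mean $\mI$, and norm at most $a_i^\top\mH^{-1}a_i\le\nu$.

By the matrix Chernoff bound \cite{Tropp}, the mean of $L$ independent positive semidefinite matrices with these properties has an eigenvalue below $1/2$ with probability at most $qe^{-L/(8\nu)}\le\delta$. Let $\mathcal A$ be the complementary event. With $f$ as in \eqref{eq:f}, on $\mathcal A$ we have
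\[
\norm{\hat x-x^\star}_{\mH}^2\le2\norm{\hat x-x^\star}_{\hat\mH}^2\le2\norm f_{\hat\mH}^2 .
\]
Since $f$ is independent of the new rows, $\E\norm f_{\hat\mH}^2=\E\norm f_{\mH}^2\le s_n\E\norm f^2$. Multiply by $\norm{\mA}_F^2$ and use \eqref{eq:f}. \qed

\subsection{Proof of Corollary~\ref{cor:both}}
Almost surely $\mQ$ has $n-2\ell-1\ge2\ell$ columns. Since $\mS\mA x^\star=\mS b$, we have $x^\star=\tilde x+\mQ y^\star$ for some $y^\star$ with $\norm{y^\star}\le\norm{e^0}$. In particular, the reduced system is consistent. By interlacing, the $j$th smallest singular value of $\mA\mQ$ lies between $\sigma_j$ and $\sigma_n$. So $\mA\mQ$ has condition number at most $\kappa$, and the mean of its $2\ell$ smallest squared singular values is at least $\sigma_{\ell+1}^2/2$. Corollary~\ref{cor:consistent} gives the first bound.

For the second, note that $\norm{\mA_i\mQ}$ is the distance from $\mA_i^\top$ to the range of $\mA^\top\mS^\top$. Apply \eqref{eq:hmt} with $\mT=\mA^\top$, $\mG=\mS^\top$, $r=\ell$ and $t=2\ell+1$, and sum over the standard basis vectors $u$ of $\R^m$. Each of the two terms sums to $\tau_{\ell+1}(\mA)=\sum_{j\le n-\ell}\sigma_j^2$. \qed

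\section{Proofs for Other Kaczmarz Iterations}\label{app:other}
In each case we subtract $x^\star$ from every vector in the state. The update then becomes linear, with $\xi_k=0$ and independent matrices $\mP_k$. We verify Assumption~\ref{ass} with a $\mB$-norm that dominates the Euclidean norm of the $x$ component. Theorem~\ref{thm:general} and the choice of $\hat x$ then give
\begin{equation}\label{eq:template}
\E\norm{\mA(\hat x-x^\star)}^2\le\sigma_n^2\tr(\mB)\,\rho_d(\mM)^K\norm{u^0}^2 .
\end{equation}
If $\mM\preceq\mI$ and at most $d/2$ eigenvalues of $\mM$ exceed $1-\theta$, then $\rho_d(\mM)\le(1-\theta)^{1/2}$. Below, $a=a_{i_k}$, and a superscript $+$ marks the state after one step.

\subsection{Proof of Corollary~\ref{cor:rka}}
Here $\mP_k=\mI-\frac\alpha\beta\sum_{i\in J_k}a_ia_i^\top$. As in \cite{MTMN}, independence of the samples gives
\[
\E[\mP_k^\top\mP_k]=\mI-2\alpha\mH+\frac{\alpha^2}{\beta}\big(\mH+(\beta-1)\mH^2\big)\preceq\mI-\alpha\mH,
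\]
where we used $\mH^2\preceq s_n\mH$ and the value of $\alpha$. Apply \eqref{eq:template} with $\mB=\mI$ and $\rho_d(\mI-\alpha\mH)\le1-\alpha\bar s_d$. \qed

\subsection{Proof of Theorem~\ref{thm:accel}}
Since $\lambda\le1\le\nu$, we have $0<\theta\le1$. Let $\mD$ have eigenvectors $v_j$ and eigenvalues $\min\{1,\lambda/s_j\}$, and let $\mB=\Diag(\mI,\mD)$. This is the Lyapunov function of \cite{LW,GHRS}, truncated on the eigenvalues below $\lambda$.

Write $y'=(z+\theta x)/(1+\theta)$. The update is $x^+=y-aa^\top y$ and $z^+=y'-(\theta/\lambda)aa^\top y$. Since $\mD\preceq\lambda\mH^{-1}$, we have $(\theta/\lambda)^2a^\top\mD a\le\theta^2\nu/\lambda=1$. Therefore
\[
\E\norm{x^+}^2=\norm y^2-\norm y_{\mH}^2,\qquad
\E\norm{z^+}_{\mD}^2\le\norm{y'}_{\mD}^2-\frac{2\theta}\lambda\,y^\top\mH\mD y'+\norm y_{\mH}^2 .
\]
The sum of the right sides splits over the eigenvectors of $\mH$. Fix an eigenvalue $s$, and let $x,z,y,y'$ now denote the corresponding coordinates. Their contribution is
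\[
F(\omega,t)=y^2+\omega y'^2-2\theta t\,yy',\qquad\text{with }\omega=\min\{1,\lambda/s\},\quad t=\min\{1,s/\lambda\}.
\]
We claim that $F(\omega,t)\le(1-\theta t)(x^2+\omega z^2)$.

Suppose first that $t=1$ and $0<\omega\le1$. The identity $y'=(1-\theta)z+\theta y$ gives
\[
\omega y'^2\le(1-\theta)\omega z^2+\theta y^2 .
\]
The identity $\theta y'=y-(1-\theta)x$ gives
\[
-2\theta yy'=-2y^2+2(1-\theta)xy\le-(1+\theta)y^2+(1-\theta)x^2 .
\]
Adding these bounds to $y^2$ proves the claim in this case.

Otherwise $\omega=1$ and $0<t<1$. By convexity, $F(1,0)=y^2+y'^2\le x^2+z^2$. By the first case, $F(1,1)\le(1-\theta)(x^2+z^2)$. The claim follows because $F$ is affine in $t$.

Assumption~\ref{ass} thus holds with a matrix $\mM$ whose eigenvalues are $1-\theta\min\{1,s_j/\lambda\}$, each taken twice. At most $2\ell$ of them exceed $1-\theta$. Apply \eqref{eq:template} with $d=4\ell\le2n$, $\tr(\mB)\le2n$ and $\norm{u^0}^2=2\norm{e^0}^2$. \qed

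\subsection{Proof of Theorem~\ref{thm:vr}}
Since $\mA^\top r^\star=0$, the update of the error is $x^+=x-\frac16\zeta$, where $\zeta=aa^\top x-(aa^\top-\mH)z$. We have $\E\zeta=\mH x$ and
\[
\E\norm\zeta^2\le2\,\E\norm{aa^\top x}^2+2\,\E\norm{(aa^\top-\mH)z}^2\le2\norm x_{\mH}^2+2\norm z_{\mH}^2 .
\]
Hence
\[
\E\norm{x^+}^2\le\norm x^2-\frac5{18}\norm x_{\mH}^2+\frac1{18}\norm z_{\mH}^2,\qquad
\E\norm{z^+}_{\mH}^2=\frac1m\norm x_{\mH}^2+\Big(1-\frac1m\Big)\norm z_{\mH}^2 .
\]
As in \cite{KHR}, we add a multiple of the second relation to the first:
\[
\E\Big[\norm{x^+}^2+\frac m9\norm{z^+}_{\mH}^2\Big]\le\norm x^2-\frac16\norm x_{\mH}^2+\Big(1-\frac1{2m}\Big)\frac m9\norm z_{\mH}^2 .
\]
This is Assumption~\ref{ass} with $\mB=\Diag(\mI,\frac m9\mH)$ and $\mM=\Diag\big(\mI-\frac16\mH,(1-\frac1{2m})\mI\big)$. At most $\ell$ eigenvalues of $\mM$ exceed $1-\min\{s_{\ell+1}/6,1/(2m)\}$. Apply \eqref{eq:template} with $d=2\ell$ and $\tr(\mB)\norm{u^0}^2=2(n+m/9)\norm{e^0}^2\le3m\norm{e^0}^2$. \qed

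\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\mR$ be the projection onto the orthogonal complement of the span of the vectors $\mPi_K(x_j^0-x_1^0)$. The minimum in the theorem equals $\norm{\mR\mPi_K(x_1^0-x^\star)}^2$, and none of $\mR$, $\mPi_K$ and $x_1^0$ depends on $x^\star$.

Draw $x^\star$ independently and uniformly from the unit sphere in the range of $\mV=[v_1\ \cdots\ v_\ell]$. It has mean zero and covariance $\mV\mV^\top/\ell$. The average of the minimum over $x^\star$ is therefore at least
\[
\frac1\ell\norm{\mR\mPi_K\mV}_F^2\ge\frac1\ell\Big(\norm{\mPi_K\mV}_F^2-(q-1)\Big),
\]
because $(\mI-\mR)\mPi_K\mV$ has rank at most $q-1$ and norm at most one. By \eqref{eq:survive}, the expectation of the right side is at least $1-(q-1)/\ell-2K\bar s_\ell$. Some fixed $x^\star$ attains at least this value. \qed

\subsection{Proof of Proposition~\ref{prop:indep}}
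All rows have the same norm, so each step draws a uniform index $i\le N$ and an independent uniform sign. With probability at least $1-qNe^{-K/N}\ge0.9$, every thread draws every index. Condition on index sequences with this property.

Let $\mS\in\{\pm1\}^{N\times q}$ record the sign drawn at the last visit of thread $j$ to index $i$. Its entries are independent and uniform, so $\E\norm{\mS^\top\mS-N\mI}_F^2=q(q-1)N$. By Markov's inequality, $\norm{\mS^\top\mS-N\mI}\le3N/4$ with probability at least $1-16q^2/(9N)\ge0.9$. In that case the smallest singular value of $\mS$ is at least $\sqrt N/2$.

The steps of a thread are orthogonal projections of its error, so their squared lengths sum to at most $D^2$. Each step is parallel to a row, so it moves the first coordinate by at most $\epsilon$ times its length. By the Cauchy--Schwarz inequality, the first coordinate of the error of thread $j$ stays within $\epsilon D\sqrt K\le\gamma/(4\sqrt q)$ of its initial value $c_j$.

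Coordinate $i+1$ changes only at visits to index $i$. Right after such a visit, the error is orthogonal to the row drawn. Hence the $N\times q$ matrix that holds the last $N$ coordinates of the final errors is
\[
\mF=-\epsilon\big(\mS\Diag(c_1,\dots,c_q)+\mY\big),
\]
where every entry of $\mY$ has magnitude at most $\gamma/(4\sqrt q)$. In particular, $\norm{\mY}\le\gamma\sqrt N/4$. Weights that sum to one have $\norm w\ge1/\sqrt q$, so
\[
\norm{\mF w}\ge\epsilon\Big(\frac{\gamma\sqrt N}2-\frac{\gamma\sqrt N}4\Big)\norm w\ge\frac{\gamma\epsilon}4\sqrt{\frac Nq}.
\]
This holds for all such $w$ at once, with probability at least $0.9^2\ge0.8$. \qed

\section{Proof of Proposition~\ref{prop:random}}\label{app:random}
Let $\ell=\lceil d/2\rceil$, and let $\mW$ be $\mA$ without its last $\ell$ columns. By interlacing, $\sigma_{j+\ell}$ is at least the $j$th smallest singular value of $\mW$. Thus
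\[
\sum_{j=\ell+1}^d\sigma_j^{-2}\le\tr\big((\mW^\top\mW)^{-1}\big).
\]
Each diagonal entry of $(\mW^\top\mW)^{-1}$ is the inverse squared distance from one column of $\mW$ to the span of the others. Given the other columns, this squared distance is $\delta^2$ times a noncentral chi-squared variable with at least $\ell+1$ degrees of freedom. Such a variable stochastically dominates a central one with $\ell+1$ degrees of freedom, whose inverse has mean $1/(\ell-1)$. Therefore $\E\tr\big((\mW^\top\mW)^{-1}\big)\le n/(\delta^2(\ell-1))$.

By the Cauchy--Schwarz inequality, $\sum_{j\le d}\sigma_j^2\ge(d-\ell)^2/\sum_{j=\ell+1}^d\sigma_j^{-2}$. Hence
\[
\E\left[\frac d{\sigma_1^2+\dots+\sigma_d^2}\right]\le\frac{dn}{\delta^2(d-\ell)^2(\ell-1)} .
\]
For $d\ge4$ we have $d-\ell\ge2d/5$ and $\ell-1\ge d/4$, which gives the stated bound. \qed

\end{document}
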